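# Optimality of Spatial Neutral to the Right Mixtures among Priors with a Given Mean

Claude

*Autonomous unpublished manuscript*

This paper asks which random probability measure should serve as the mixing distribution of a Bayesian mixture model once its mean $F_0$ has been chosen. Under logarithmic loss, we show that an explicit spatial neutral to the right (NTR) process answers the question in three univariate conjugate models: normal location-scale, normal location and Poisson. For every sampling distribution with a finite moment of some positive order, the square root of its cumulative Kullback–Leibler risk exceeds that of **any** prior with mean $F_0$ by at most $O(\log^4 n)$. The competing prior may depend on $n$ and on the sampling distribution. In the location-scale model no species sampling prior has this property, since each loses a power of $n$ at certain Hölder densities. For arbitrary kernels and data, the marginal likelihood of the NTR mixture is at least that of the Dirichlet mixture, up to a factor polynomial in $n$. In dimension $d\ge2$, with a normal–Wishart mean, the posterior attains the minimax rate up to logarithms for smooth bounded densities with light tails.

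*AMS subject classifications.* Primary 62G07, 62G20; secondary 62F15.
*Keywords and phrases.* Bayes factor, beta process, mixture model, neutral to the right process, posterior contraction.

## 1 Introduction

Doksum (1974) introduced the neutral to the right priors on the real line. They include the Dirichlet process of Ferguson (1973) and the priors generated by the beta processes of Hjort (1990). James (2006a) extended them to general spaces by attaching a mark to each jump of the hazard, and computed the law of a sample by Poisson calculus. His main motive was to use these processes in mixture models, as Lo (1984) had used the Dirichlet process; see also James (2006b). Many NTR priors are inconsistent for directly observed continuous data [Kim and Lee (2001)], but James suggested that mixtures might be where they are most useful. We know of no published theorem showing that they gain anything there.

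The question belongs to a larger one. Dirichlet, Pitman–Yor and Gibbs-type processes, normalized random measures, mixtures of finite mixtures and NTR processes can all be centred at the same prior guess $F_0$. They then give the same prior predictive law to one observation. Is there a best choice among them?

Let $\mathcal P(F_0)$ be the class of all laws $\Pi$ of a random probability measure $F$ with $E[F]=F_0$. For a kernel $K$, write

$$p_F(y)=\int K(y|\theta)F(d\theta),\qquad m_\Pi(\mathbf y)=\int\prod_{i=1}^n p_F(y_i)\,\Pi(dF).$$

For an iid sample from a density $p_0$, put

$$R_n(\Pi)=E\log\frac{\prod_i p_0(Y_i)}{m_\Pi(\mathbf Y)},\qquad R_n^*=\inf_{\Pi\in\mathcal P(F_0)}R_n(\Pi).$$

The risk $R_n(\Pi)$ is the sum of the Kullback–Leibler risks of the first $n$ predictive densities [Barron (1998)]. The benchmark $R_n^*$ is what could be achieved within $\mathcal P(F_0)$ by someone who knew $p_0$.

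Our main result, Theorem 3, concerns the three univariate models above. It gives a single spatial beta process $\Pi_*\in\mathcal P(F_0)$ such that

$$\sqrt{R_n(\Pi_*)}\le\sqrt{R_n^*}+C\log^4n$$

whenever $p_0$ has a moment of some positive order. No smoothness is assumed. In particular, $R_n(\Pi_*)/R_n^*\to1$ when $R_n^*$ is finite and grows faster than $\log^8n$.

The mechanism is as follows. By Markov's inequality, every prior with mean $F_0$ must pay for the least probable region in which it places appreciable mass. A species sampling prior pays again for each further atom there. The process $\Pi_*$ pays only once.

The closest earlier work concerns rates for normal mixtures. For Dirichlet location-scale mixtures with an inverse-Wishart base measure, Canale and De Blasi (2017) obtained the rate $n^{-\beta/(2\beta+d+2)}$ at $\beta$-smooth densities, up to logarithms. They traced the gap from the minimax rate to this repeated payment. It can be avoided by giving all components one bandwidth [Kruijer, Rousseau and van der Vaart (2010); Shen, Tokdar and Ghosal (2013)], or by the hybrid priors of Naulet and Rousseau (2017), in which groups of components share a bandwidth. The idea of paying once for a small bandwidth comes from those papers. Their results are rates over smoothness classes. Theorem 3 instead compares one prior with every prior having the same mean, at each sampling distribution, with leading constant one.

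Section 2 defines $\Pi_*$ and compares its sampling law with that of a Dirichlet process. Section 3 bounds marginal likelihoods for general kernels. Section 4 proves the optimality theorem. Section 5 treats posterior contraction in any dimension, and Section 6 shows that species sampling priors are not optimal.

## 2 A spatial beta process with a given mean

Let $F_0$ be a non-atomic probability measure on a Polish space $\Theta$. Choose a measurable $T:\Theta\to[0,\infty)$ that is standard exponential under $F_0$. It plays the role of time, and in the applications it is large where $F_0$ has light tails. Put

$$\Theta_t=\{T\le t\},\qquad \Lambda_0(d\theta)=e^{T(\theta)}F_0(d\theta).$$

Fix $\alpha>0$ and set

$$c(s)=\frac{\alpha}{(1+s/2)^2},\qquad \rho(du|s)=c(s)u^{-1}(1-u)^{c(s)-1}du .$$

Let $\{(u_i,\theta_i)\}$ be a Poisson process on $(0,1)\times\Theta$ with mean measure $\rho(du|T(\theta))\Lambda_0(d\theta)$. Define $\Pi_*$ to be the law of

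$$F=\sum_i u_i\prod_{l:\,T(\theta_l)<T(\theta_i)}(1-u_l)\ \delta_{\theta_i}.$$

This is a spatial NTR process in the sense of James (2006a, Definition 3.1), with time $T(\theta)$ and mark $\theta$. Since $\int u\rho(du|s)=1$, its mean is $F_0$.

The measure

$$H(d\theta)=c(T(\theta))\,e^{T(\theta)}F_0(d\theta)$$

has total mass $\int_0^\infty c(s)\,ds=2\alpha$. Under $H$, the variable $T$ has a polynomial tail.

### 2.1 The marginal distribution of a sample

Describe $(\theta_1,\dots,\theta_n)$ by its partition into blocks of ties, of sizes $e_j$, and its distinct values $\theta_j^*$. Let $\mathcal L_*$ be its law when it is sampled from $F\sim\Pi_*$. For a Dirichlet process with shape measure $H$, the corresponding law is

$$\mathcal L_H=\frac1{(2\alpha)_n}\prod_j(e_j-1)!\,H(d\theta_j^*),\tag{1}$$

where $(a)_n=a(a+1)\cdots(a+n-1)$. Define $\mathcal L_{\alpha F_0}$ in the same way.

**THEOREM 1.** *Let $T_{\max}=\max_iT(\theta_i)$. Then*

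$$2e^{-4\alpha^2}\le\frac{d\mathcal L_*}{d\mathcal L_H}\cdot\frac{e^{T_{\max}}}{(1+T_{\max}/2)^2}\le2(en)^{2\alpha}.$$

*Moreover $\mathcal L_*\ge(en)^{-2\alpha}\mathcal L_{\alpha F_0}$. Hence, for every kernel and all data, the marginal likelihood under $\Pi_*$ is at least $(en)^{-2\alpha}$ times that under the Dirichlet process with shape $\alpha F_0$.*

PROOF. Let $Y(s)=\#\{i:T(\theta_i)>s\}$ and $T_j^*=T(\theta_j^*)$. James (2006a, equations (28) and (29)) gives

$$\mathcal L_*=\exp\Big\{-\int_0^\infty\!\!\int_0^1\big(1-(1-u)^{Y(s)}\big)\rho(du|s)\,ds\Big\}\prod_j\Big[\int_0^1u^{e_j}(1-u)^{Y(T_j^*)}\rho(du|T_j^*)\Big]\Lambda_0(d\theta_j^*).$$

The inner integral in the exponent equals $\sum_{0\le l<Y(s)}c(s)/(l+c(s))$. With $Y$ and $c$ evaluated at $T_j^*$, the square bracket equals $c\,(e_j-1)!/(Y+c)_{e_j}$.

List the $n$ times, with repetitions, as $s_0\ge\dots\ge s_{n-1}$. Since $Y(s)>l$ exactly when $s<s_l$,

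$$\mathcal L_*=\prod_{l=0}^{n-1}g_l(s_l)\prod_j(e_j-1)!\,H(d\theta_j^*),\qquad g_l(t)=\frac{\exp\{-\int_0^t c(s)/(l+c(s))\,ds\}}{l+c(t)}.\tag{2}$$

Here $g_0(t)=e^{-t}/c(t)$. A direct calculation gives $c(t)+\int_0^tc(s)\,ds\le2\alpha$, so

$$l^{-1}e^{-2\alpha/l}\le g_l(t)\le l^{-1},\qquad l\ge1.$$

It follows that $e^{-2\alpha^2/l^2}\le(l+2\alpha)g_l\le e^{2\alpha/l}$. Dividing (2) by (1) proves the first assertion.

For the second, note that $H\ge\alpha F_0$, because $e^{s/2}\ge1+s/2$. At the value with the largest time, $g_0(T)H=F_0$. Therefore

$$\frac{d\mathcal L_*}{d\mathcal L_{\alpha F_0}}\ge\prod_{l=1}^{n-1}(l+\alpha)g_l(s_l)\ge(en)^{-2\alpha}.\qquad\square$$

REMARK 1. Formula (2) explains the choice of $c$. The Dirichlet process has $c(s)=\alpha e^{-s}$. Then $H=\alpha F_0$, and each distinct value carries its own factor $e^{-T}$. The homogeneous process of Ferguson and Phadia (1979) has $c(s)=\alpha$. If all the times are near $t$, the exponent in its product $\prod_l g_l$ is of order $t\log n$. An integrable $c$ with polynomial decay avoids both losses.

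## 3 Marginal likelihoods of mixture models

Fix data $y_1,\dots,y_n$ with $n\ge3$, and suppose each $K(y_i|\cdot)$ is bounded on each $\Theta_t$. For $t\ge1$, let

$$M_t=\sup_{G(\Theta_t)=1}\prod_ip_G(y_i)$$

be the maximized likelihood over mixing distributions on $\Theta_t$. For $\varepsilon>0$ we need two measures of complexity.

- The rank $r(t,\varepsilon)\le n$ is the least dimension of a space of bounded measurable functions on $\Theta_t$ that approximates each $K(y_i|\cdot)$ uniformly within $\varepsilon$.
- The local mass is
$$v(t,\varepsilon)=1\wedge\inf_{\theta\in\Theta_t}H\{\theta'\in\Theta_{t+1}:K(y_i|\theta')\ge K(y_i|\theta)-\varepsilon\text{ for all }i\}.$$

Write $m_*$ and $m_H$ for the marginal likelihoods under $\Pi_*$ and under the Dirichlet process with shape $H$. Put

$$m_{H,t}=\int_{\Theta_{t+1}^n}\prod_iK(y_i|\theta_i)\,d\mathcal L_H .$$

By this definition and Theorem 1,

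$$m_H\ge m_{H,t},\qquad m_*\ge e^{-1-4\alpha^2}e^{-t}\,m_{H,t}.\tag{3}$$

**THEOREM 2.** *Write $r=r(t,\varepsilon)$ and $v=v(t,\varepsilon)$.*

*(i) Every $\Pi\in\mathcal P(F_0)$ satisfies $m_\Pi\le e^2n^2\sum_{j\ge1}e^{-j}M_j$.*

*(ii) If $G$ is a probability measure on $\Theta_t$ with $k$ atoms, then*
$$m_{H,t}\ge(en)^{-2\alpha}\Big(\frac v{nk}\Big)^k\prod_i\big(p_G(y_i)-\varepsilon\big)_+ .$$

*(iii) If $\varepsilon\le n^{-4}\sup_{\Theta_t}K(y_i|\cdot)$ for every $i$, then*
$$m_{H,t}\ge\frac{(en)^{-2\alpha}}{100}\Big(\frac v{2n^2}\Big)^{r+1}M_t .$$

PROOF. (i) Let $q_j(y)=\int_{\Theta_j}K(y|\theta)F(d\theta)$ for $j\ge1$, and $q_0=0$. Telescoping gives

$$\prod_ip_F(y_i)\le\sum_{j\ge1}\sum_{i=1}^n(q_j-q_{j-1})(y_i)\prod_{l\ne i}q_j(y_l).$$

For $\theta\in\Theta_j$, the measure $(1-1/n)F|_{\Theta_j}+\delta_\theta/n$ is carried by $\Theta_j$ and has mass at most one. Hence

$$K(y_i|\theta)\prod_{l\ne i}q_j(y_l)\le enM_j.$$

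Integrate this with respect to $F$ over $\{j-1<T\le j\}$ and sum over $i$. The $j$th term above is then almost surely at most $en^2M_jF(T>j-1)$. Take expectations, using $E[F(T>j-1)]=e^{1-j}$.

(ii) Write $G=\sum_jw_j\delta_{\theta_j}$ and $K_j(y)=(K(y|\theta_j)-\varepsilon)_+$. Then $(p_G-\varepsilon)_+\le\sum_jw_jK_j$. Expand $\prod_i\sum_jw_jK_j(y_i)$ as a sum over assignments of the observations to the $k$ atoms.

Consider an assignment with nonempty blocks $E_j$ of sizes $e_j$. A multinomial probability is at most one, so

$$\prod_jw_j^{e_j}\le\frac{\prod_je_j!}{n!}\le\frac{n^k}{n!}\prod_j(e_j-1)!.$$

The definition of $v$ gives

$$v\prod_{i\in E_j}K_j(y_i)\le\int_{\Theta_{t+1}}\prod_{i\in E_j}K(y_i|\theta)\,H(d\theta).$$

Each partition arises from at most $k^k$ assignments. The result follows from (1) and $(2\alpha)_n/n!\le(en)^{2\alpha}$.

(iii) Let $G$ be a probability measure on $\Theta_t$. Choose $\theta_i\in\Theta_t$ with $K(y_i|\theta_i)\ge n^4\varepsilon/2$, and put

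$$G_1=(1-1/n)G+n^{-2}\sum_i\delta_{\theta_i}.$$

Then $p_{G_1}(y_i)\ge n^2\varepsilon/2$. By the theorem of Richter (1957), the integrals of $r$ bounded measurable functions under a probability measure can be reproduced by a probability measure with at most $r+1$ atoms. Apply this to $G_1$ and a basis of the space defining $r$. The resulting $G_2$ satisfies $p_{G_2}(y_i)\ge p_{G_1}(y_i)-2\varepsilon$, so

$$p_{G_2}(y_i)-\varepsilon\ge(1-6/n^2)(1-1/n)\,p_G(y_i).$$

For $n\ge3$, the $n$th power of the numerical factor exceeds $1/100$. Apply (ii) to $G_2$ and take the supremum over $G$. $\square$

## 4 Optimality in conjugate models

We consider the following kernels and prior means. Each comes with a function $Q$ that has a gamma distribution of unit scale under $F_0$.

**(N) Normal location-scale mixtures on $\mathbb R^d$.** Here $\theta=(\mu,\Omega)$ and $K(\cdot|\theta)$ is the $N(\mu,\Omega^{-1})$ density. The mean $F_0$ is normal–Wishart, with density proportional to $|\Omega|^{a-d/2}e^{-Q}$, where

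$$Q=b\operatorname{tr}\Omega+\tfrac\kappa2\,\mu'\Omega\mu,\qquad a>\tfrac{d-1}2,\quad b,\kappa>0.$$

Other centres and scale matrices reduce to this case by an affine change of the data. For $d=1$ this is the base measure of Escobar and West (1995), and we write $\Omega=\tau^2$.

**(L) Normal location mixtures on $\mathbb R$.** Here $K(y|\theta)=\phi(y-\theta)$, with $\phi$ the standard normal density. The mean $F_0$ has density proportional to $e^{-Q}$, where $Q=b\theta^2$.

**(P) Poisson mixtures.** Here $K(y|\theta)=e^{-\theta}\theta^y/y!$. The mean $F_0$ has density proportional to $\theta^{a-1}e^{-Q}$, where $Q=b\theta$.

In each case take $T=\Psi(Q)$, where $\Psi$ is the cumulative hazard function of $Q$. It is uniformly continuous, and

$$\Psi(0)=0,\qquad|\Psi(q)-q|\le C\log(2+q).\tag{4}$$

Unless stated otherwise, constants $C$ and $c_1$ depend only on the model and $\alpha$. The value of $C$ may change from line to line.

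### 4.1 Estimates for the kernels

In model (N), for $B\ge1$, take $\theta_B=(0,c_0B^{-2}I)$ with $c_0$ a small constant. Then, for some $c_1\in(0,1)$,

$$\theta_B\in\Theta_1,\qquad K(y|\theta_B)\ge c_1B^{-d}\quad\text{for }|y|\le B.\tag{5}$$

The polynomial approximations below follow Ghosal and van der Vaart (2001). Write $\phi_\sigma$ for the $N(0,\sigma^2I)$ density.

**Lemma 4.1** *In model (N), let $t\ge1$, $B\ge3$, $0<\varepsilon<1$ and $\ell=\log(Bt/\varepsilon)$.*

*(a) If all $|y_i|\le B$, then $v(t,\varepsilon)\ge e^{-C\ell}$. The family $\{K(\cdot|\theta):\theta\in\Theta_t\}$ has a uniform $\varepsilon$-net on $\{|y|\le B\}$ of size at most $e^{C\ell}$.*

*(b) If $d=1$, then $r(t,\varepsilon)\le C\sqrt t\,\ell^3$.*

*(c) If $1/t\le\sigma\le1\le A$, the functions $\mu\mapsto\phi_\sigma(y-\mu)$, $y\in\mathbb R^d$, are uniformly within $\varepsilon$ on $\{|\mu|\le A\}$ of a space of dimension at most $C(A\ell/\sigma)^d$.*

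PROOF. (a) Call $\theta$ flat if $\sup_yK(y|\theta)\le\varepsilon$. For a flat $\theta$, every $\theta'$ satisfies the inequalities defining $v$, and the zero function approximates its kernel.

On $\Theta_t$ we have $Q\le Ct$, by (4). If $\theta\in\Theta_t$ is not flat, then $|\Omega|\ge\varepsilon^2$ and $\|\Omega\|\le Ct$. So the eigenvalues of $\Omega$ lie in $[e^{-C\ell},e^{C\ell}]$, and $|\mu|\le e^{C\ell}$.

Consider the Euclidean ball of radius $e^{-C'\ell}$ about such a point. For large $C'$, the first derivatives of $Q$ and of $K(y|\cdot)$, $|y|\le B$, are at most $e^{C\ell}$ on this ball. Increasing $C'$, we find that the ball lies in $\Theta_{t+1}$ and that the kernels vary by at most $\varepsilon$ on it. The density of $H$ is a constant times $c(T)e^{T-Q}|\Omega|^{a-d/2}$, which is at least $e^{-C\ell}$ there by (4). This bounds $v$. At most $e^{C\ell}$ such balls cover the non-flat points, which gives the net.

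(b) Approximate by zero on the flat points. The other points satisfy $\varepsilon<\tau\le C\sqrt t$ and $\tau|\mu|\le C\sqrt t$. They can be divided into $O(\sqrt t\,\ell)$ cells, each contained in a set

$$\tau_0\le\tau<2\tau_0,\qquad|\mu-\mu_0|\le1/\tau_0.$$

Fix $y$ and a cell. If $\tau_0|y-\mu_0|>C\sqrt\ell$, the kernel is at most $\varepsilon$ on the cell. Otherwise $x=\tau^2(y-\mu)^2/2$ is $O(\ell)$ on the cell. Replacing $e^{-x}$ by its Taylor polynomial of degree $C'\ell$ then changes the kernel by at most $\varepsilon$. The approximation is a polynomial in $(\tau,\mu)$ of degree $O(\ell)$, and these polynomials span a space of dimension $O(\ell^2)$.

(c) Apply the same argument to $O((A/\sigma)^d)$ cubes of side $\sigma$, with polynomials in $\mu$ of degree $O(\ell)$. $\square$

From now on, given data with $n\ge3$, put

$$B=\max(n,|y_1|,\dots,|y_n|),\qquad L=\log B.$$

By the *univariate models* we mean (N) with $d=1$, (L) and (P).

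**Lemma 4.2** *In each univariate model there is an integer $J\ge2$ such that*

$$e^{-j}M_j\le e^{-j/2}M_1\quad(j>J),\qquad m_{H,j}\ge M_je^{-C\sqrt j\,L^4}\quad(1\le j\le J).$$

*One may take $J=\lceil CnL\rceil$ in (N), and $J=\lceil CB^3\rceil$ in (L) and (P).*

PROOF. In (N), $M_j\le(Cj)^{n/2}$, and $M_1\ge(c_1/B)^n$ by (5). This gives the first inequality. The second follows from Theorem 2(iii) and Lemma 4.1, with $\varepsilon=c_1B^{-5}$ and $\ell\le CL$.

In (L) and (P), $M_j\le1$ and $M_1\ge e^{-CB^3}$, which gives the first inequality. For the second, divide each $K(y_i|\cdot)$ by its supremum over $\Theta_j$. This multiplies both sides by the same factor. Take $\varepsilon=n^{-4}$. By Theorem 2(iii), it suffices to show that $v\ge B^{-C}$ and $r\le C\sqrt jL^3$.

In (P), first set aside the interval $0<\theta<c_2\varepsilon$. There the normalized kernel is $e^{-\theta}$ if $y_i=0$, and at most $C\theta$ otherwise. For small $c_2$ its oscillation is thus at most $\varepsilon$. This interval adds one to the rank and has $H$-mass at least $B^{-C}$.

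Near every remaining point of $\Theta_j$, in either model, $|\partial_\theta\log K|\le B^C$ and the density of $H$ is at least $B^{-C}$. Intervals of length $B^{-C'}$ then give the bound on $v$.

For the rank, write the kernel as a multiple of $\exp\{xy-A(x)\}$, where $x=\theta$ in (L) and $x=\log\theta$ in (P). Divide the remaining part of $\Theta_j$ into $O(\sqrt j+L)$ intervals on which both $\Delta x$ and $\Delta x\,\Delta A'$ are bounded. In (L), use unit intervals. In (P), use dyadic intervals of $\theta$ below one and the intervals $[i^2,(i+1)^2]$ above one.

On each interval, subtract a tangent line from $A$. The normalized kernel then has the form $g(\theta)\,w\,e^{-\lambda u}$. Here $g\in[e^{-C},1]$ does not depend on $y_i$, and $u\in[0,1]$ is the relative distance in $x$ from one of the two endpoints. Also $0\le\lambda\le B^C$, and $w\le e^C$ because the normalized kernel is at most one.

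Split the range of $u$ dyadically into $O(L)$ pieces, stopping when $B^Cu\le1$. On each piece, either $we^{-\lambda u}\le\varepsilon$, or $\lambda u=O(L)$ and a Taylor polynomial of degree $O(L)$ is accurate enough. Each interval therefore adds $O(L^2)$ to the rank. $\square$

### 4.2 The optimality theorem

**THEOREM 3.** *Let $n\ge3$.*

*(i) In model (N) with $d=1$, for all data $y_1,\dots,y_n$,*

$$\sup_{\Pi\in\mathcal P(F_0)}\log\frac{m_\Pi(\mathbf y)}{m_*(\mathbf y)}\le C\sqrt n\,L^{9/2}.$$

*(ii) In each univariate model, let the data be iid from a density $p_0$ with $E|Y_1|^\gamma\le M$ for some $\gamma>0$. Then*

$$\sqrt{R_n^*}\le\sqrt{R_n(\Pi_*)}\le\sqrt{R_n^*}+C\log^4n,$$

*where $C$ depends only on the model, $\alpha$, $\gamma$ and $M$.*

PROOF. Let $\hat\jmath$ be the smallest maximizer of $e^{-j}M_j$ over $j\ge1$. By Lemma 4.2 it exists and $\hat\jmath\le J$. It is measurable, because each $M_j$ is a supremum of continuous functions of the data.

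For every $\Pi\in\mathcal P(F_0)$, Theorem 2(i) and the first inequality of Lemma 4.2 give

$$\log m_\Pi\le\log M_{\hat\jmath}-\hat\jmath+CL.\tag{6}$$

The second inequality of Lemma 4.2, together with (3), gives

$$\log m_*\ge\log M_{\hat\jmath}-\hat\jmath-C\sqrt{\hat\jmath}\,L^4,\qquad\log m_H\ge\log M_{\hat\jmath}-C\sqrt{\hat\jmath}\,L^4.\tag{7}$$

In comparing $m_\Pi$ with $m_*$, both the likelihood and the penalty $\hat\jmath$ cancel:

$$\log(m_\Pi/m_*)\le C\sqrt{\hat\jmath}\,L^4.\tag{8}$$

Since $\hat\jmath\le CnL$ in (N), this proves (i).

For (ii), fix $\Pi$ with $R_n(\Pi)<\infty$; if there is none, there is nothing to prove. We use $m_H$ to bound $\hat\jmath$. By (6) and (7),

$$\log(m_H/m_\Pi)\ge\hat\jmath-C\sqrt{\hat\jmath}\,L^4\ge\hat\jmath/2-CL^8.$$

Since $m_H$ is a probability density, $E\log\{m_H/\prod_ip_0(Y_i)\}\le0$. Hence the left side has expectation at most $R_n(\Pi)$.

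For $u>\log n$ we have $P(L>u)\le nMe^{-\gamma u}$, so $E[L^8]\le C\log^8n$. It follows that

$$E[\hat\jmath]\le2R_n(\Pi)+C\log^8n.$$

Take expectations in (8) and apply the Cauchy–Schwarz inequality:

$$R_n(\Pi_*)\le R_n(\Pi)+C\log^4n\,\big\{R_n(\Pi)+\log^8n\big\}^{1/2}\le\big\{\sqrt{R_n(\Pi)}+C'\log^4n\big\}^2.$$

The constants do not depend on $\Pi$, so we may take the infimum. The lower bound holds because $\Pi_*\in\mathcal P(F_0)$. $\square$

REMARK 2. Taking $\Pi=\Pi_*$ in (6) also evaluates the marginal likelihood. In the setting of part (i),

$$\log m_*=\max_{j\ge1}\{\log M_j-j\}+O(\sqrt n\,L^{9/2}).$$

Thus $m_*$ behaves like a nonparametric maximum likelihood, penalized only by the largest value of $T$ in the support.

## 5 Posterior contraction for normal mixtures

Let $h^2(p,q)=\int(\sqrt p-\sqrt q)^2$. Call $p_0$ *$\beta$-smooth* if there are probability measures $G_\sigma$ on $\mathbb R^d$ with

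$$h(p_0,\phi_\sigma*G_\sigma)=O(\sigma^\beta)\quad\text{as }\sigma\to0.$$

Shen, Tokdar and Ghosal (2013, Theorem 3) prove this for their locally $\beta$-Hölder densities, under moment conditions on the ratios of the derivatives and the Hölder envelope to $p_0$. Only the displayed property is used here. Constants in this section may depend on $p_0$.

**THEOREM 4.** *Consider model (N) in any dimension $d$, with prior $\Pi_*$.*

*(i) If $E|Y_1|^\gamma<\infty$ for some $\gamma>0$, the posterior contracts about $p_0$ in Hellinger distance at the rate*

$$\big\{(R_n(\Pi_*)+\log n)\,n^{-1}\log n\big\}^{1/2}.$$

*(ii) Suppose $p_0$ is bounded and $\beta$-smooth, and $P(|Y_1|>u)\le Ce^{-u^\gamma}$ for some $\gamma>0$. Put $D=\max(d,2)$. Then*

$$R_n(\Pi_*)=O\big(n^{D/(2\beta+D)}\log^Cn\big),$$

*and the posterior contracts at the rate $n^{-\beta/(2\beta+D)}\log^Cn$.*

For $d\ge2$ this is the minimax Hölder rate up to logarithms, and the prior does not involve $\beta$.

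PROOF. (i) We use the testing method of Ghosal, Ghosh and van der Vaart (2000). Fix $M\ge6$ and put $t=M(R_n(\Pi_*)+\log n)$. We will show that the posterior mass of $\{h^2>Ct\log n/n\}$ has expectation at most $2/M+o(1)$. We may assume $t\le n$, since otherwise this set is empty.

*The sieve.* Each atom of $F$ has mass at most the corresponding jump $u$. Note that

$$u^{-1}(1-u)^{c-1}\le u^{-1}+(1-u)^{c-1}.$$

So the number of Poisson points with $T\le t$ and $u>n^{-3}$ has mean at most $6\alpha\log n+t$. It exceeds $Ct$ with probability at most $e^{-t}$.

Let $V$ be the sum of the other jumps with $T\le t$. The exponential formula for Poisson processes gives $E[e^{n^3V}]\le e^{8\alpha}$, so $P(V>n^{-2})\le e^{8\alpha-t}$. Markov's inequality gives $P\{F(T>t)>n^{-2}\}\le n^2e^{-t}$.

Let $\mathcal F$ be the set of $F$ that place all but $2n^{-2}$ of their mass on at most $Ct$ points of $\Theta_t$. We have shown that $\Pi_*(\mathcal F^c)\le Cn^2e^{-t}$.

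*The test.* Collapse all observations outside the ball of radius $n\vee n^{2/\gamma}$ to a single point. Let $\bar h$ be the Hellinger distance between the collapsed laws. The exterior has $p_0$-probability $O(n^{-2})$, so

$$h^2(p_0,p_F)\le\bar h^2(p_0,p_F)+C/n.$$

Use the net of Lemma 4.1(a) for the kernels, and round the weights to multiples of $n^{-3}$. This divides $\mathcal F$ into at most $e^{Ct\log n}$ classes whose collapsed laws have $L_1$-diameter $O(n^{-2})$.

Combine the usual Hellinger tests against these classes. For large $C'$, we obtain a test of $p_0$ against $\{F\in\mathcal F:\bar h^2>C't\log n/n\}$ with both error probabilities at most $e^{-t}$.

*The denominator.* The variable $Z=\log\{\prod_ip_0(Y_i)/m_*\}$ has mean $R_n(\Pi_*)$, and its negative part has mean at most one. Hence $P(Z>t/2)\le2/M$. By Bayes' formula and Fubini's theorem, the expected posterior mass of $\{\bar h^2>C't\log n/n\}$ is at most

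$$2/M+e^{-t}+e^{t/2}\big(e^{-t}+Cn^2e^{-t}\big)=2/M+o(1).$$

As $M$ is arbitrary, (i) follows.

(ii) Put $\sigma=n^{-1/(2\beta+D)}$ and $A=(2\log n)^{1/\gamma}$. The density $\phi_\sigma*G_\sigma$ gives the set $\{|y|>A\}$ mass at most

$$2P(|Y_1|>A)+2h^2(p_0,\phi_\sigma*G_\sigma)\le C\sigma^{2\beta}.$$

For large $n$ it follows that $G_\sigma(|\mu|>2A)\le C\sigma^{2\beta}$. Move this mass to the origin and attach the precision $\sigma^{-2}I$ to every location. By (4), the result is a mixing distribution $G$ on $\Theta_t$, with $t=CA^2\sigma^{-2}$, and $h^2(p_0,p_G)\le C\sigma^{2\beta}$.

Given the data, let $\varepsilon=c_1B^{-d-1}/3$. Lemma 4.1(c) and Richter's theorem give $G_1$ on $\Theta_t$ with at most $C(AL/\sigma)^d$ atoms and $\|p_{G_1}-p_G\|_\infty\le\varepsilon$. By (5), the measure $G_2=(1-1/n)G_1+\delta_{\theta_B}/n$ satisfies

$$p_{G_2}(Y_i)-\varepsilon\ge(1-1/n)\{p_G(Y_i)+\varepsilon\}.$$

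Put $\varepsilon_n=c_1n^{-d-1}/3$, so that $\varepsilon=\varepsilon_n(n/B)^{d+1}$. Theorem 2(ii) and (3) yield

$$\log m_*\ge\sum_i\log\{p_G(Y_i)+\varepsilon_n\}-(d+1)n\log(B/n)-t-C(A/\sigma)^dL^{d+1}.$$

The tail condition gives $nE\log(B/n)\to0$ and $E[L^{d+1}]\le C\log^{d+1}n$.

Let $\eta=\varepsilon_n/(1+\|p_0\|_\infty)$ and $q=(1-\eta)p_G+\eta p_0$. Then $q\le p_G+\varepsilon_n$, $p_0/q\le1/\eta$ and $h(p_0,q)\le h(p_0,p_G)$. We use the standard inequality [Ghosal, Ghosh and van der Vaart (2000, Section 8)]

$$\int p_0\log(p_0/q)\le Ch^2(p_0,q)\{1+\log\|p_0/q\|_\infty\}.$$

It gives

$$R_n(\Pi_*)\le C\big\{n\sigma^{2\beta}\log n+A^2\sigma^{-2}+A^d\sigma^{-d}\log^{d+1}n\big\}.$$

This is the stated risk bound. The contraction rate follows from (i). $\square$

## 6 Species sampling models

A species sampling prior with base $F_0$ is one for which, given the partition of a sample into ties, the distinct values are iid $F_0$ [Pitman (1996)]. Examples are the Dirichlet, Pitman–Yor and Gibbs-type processes, homogeneous normalized random measures, and mixtures of finite mixtures. The next result shows that none of them can replace $\Pi_*$ in Theorem 3 for the location-scale model.

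For $0<\beta<1$, let

$$p_0(y)=\phi(y)\Big\{1+c_\beta\sum_{m\ge1}2^{-m\beta}\sin(2^my)\Big\},\qquad\text{where }c_\beta\sum_{m\ge1}2^{-m\beta}=\tfrac12.$$

**Proposition 6.1** *In model (N) with $d=1$, at this density,*

$$R_n(\Pi_*)\sim R_n^*=n^{2/(2\beta+2)+o(1)}.$$

*Uniformly over species sampling priors $\Pi$ with base $F_0$,*

$$R_n(\Pi)\ge n^{3/(2\beta+3)-o(1)}.$$

PROOF. The series is $\beta$-Hölder, so $h(p_0,p_0(\cdot-u))\le C|u|^\beta$. By convexity of $h^2$, the density $p_0$ is $\beta$-smooth, with $G_\sigma$ the law of $Y_1$. Theorem 4 therefore gives the upper bound. Once the lower bounds are proved, Theorem 3 gives the asymptotic equivalence.

Fix $0<\eta<1/4$. Let $\omega$ be a large power of two with $n\omega^{-2\beta}\ge\omega^2$, and put $k=\lfloor\omega^{1-2\eta}\rfloor$. Choose a nonzero smooth function $\psi$ with values in $[0,1]$ and support in $[1/3,2/3]$. Define

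$$f_j(y)=\psi(ky-j)\sin(\omega y),\qquad0\le j<k.$$

These functions have disjoint supports.

Expand $f_jp_0$ in frequencies. Every nonzero frequency is at least $\omega/2$, and the coefficients are summable. By repeated integration by parts, these frequencies contribute $O(\omega^{-N})$ to $\int f_jp_0$, for every $N$. The zero frequency gives

$$\int f_jp_0\ge4\varepsilon/k,\qquad\varepsilon=c_3\omega^{-\beta},$$

for a constant $c_3>0$. Let $\mathcal E$ be the event that $n^{-1}\sum_if_j(Y_i)\ge3\varepsilon/k$ for all $j$. By Bernstein's inequality, its complement has $p_0$-probability at most $k\exp\{-n\varepsilon^2/(Ck)\}$, which tends to zero.

Consider the disjoint sets

$$A_j=\{\tau>\omega^{1-\eta},\ j/k\le\mu<(j+1)/k\}.$$

They satisfy $F_0(A_j)\le e^{-t}$, where $t=\omega^{2-2\eta}/C$. For large $\omega$ and $\theta\notin A_j$,

$$\Big|\int f_j(y)K(y|\theta)\,dy\Big|\le\varepsilon/k.$$

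Indeed, if $\tau\le\omega^{1-\eta}$, then $N$ integrations by parts bound the integral by $C_N\omega^{-\eta N}$. Otherwise the support of $f_j$ is at least $\omega^\eta/3$ standard deviations from $\mu$.

Let $I=\{j:F(A_j)\le\varepsilon/k\}$. For $j\in I$ we have $\int f_jp_F\le2\varepsilon/k$. If $|I|\ge k/2$, then on $\mathcal E$ the sample mean of $\sum_{j\in I}f_j$ exceeds its $p_F$-expectation by at least $\varepsilon/2$. This sum is bounded by one in absolute value, so Hoeffding's inequality gives

$$\int_{\mathcal E}m_\Pi\le e^{-n\varepsilon^2/8}+\Pi(|I|<k/2).$$

For any $\Pi\in\mathcal P(F_0)$, Markov's inequality bounds the last term by $k^2e^{-t}/\varepsilon$.

For a species sampling prior, sample values in disjoint sets are distinct. Hence $E\prod_{j\in S}F(A_j)\le\prod_{j\in S}F_0(A_j)$ for every index set $S$. The last term is then at most $2^k(ke^{-t}/\varepsilon)^{k/2}$.

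Finally, the data processing inequality gives

$$R_n(\Pi)\ge-P(\mathcal E)\log\int_{\mathcal E}m_\Pi-\log2.$$

Taking $\omega\asymp n^{1/(2\beta+2)}$ yields $R_n(\Pi)\ge\omega^{2-2\eta}/C$ for every $\Pi\in\mathcal P(F_0)$. Taking $\omega\asymp n^{1/(2\beta+3)}$ yields $R_n(\Pi)\ge\omega^{3-4\eta}/C$ for species sampling priors. Since $\eta$ is arbitrary, the result follows. $\square$

REMARK 3. Theorem 3 is relative to the chosen mean. Proposition 6.1 shows that in dimension one the conjugate mean has a cost of its own: no prior in $\mathcal P(F_0)$ attains the order $n^{1/(2\beta+1)}$ that corresponds to the minimax rate. The process $\Pi_*$ incurs this cost and, to first order, no other. For $d\ge2$ we have proved the rates of Theorem 4, but not optimality at each density. The powers of $\log n$ are not claimed to be sharp.
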